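\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bb}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{x^\star}
\newcommand{\Robl}{\mathcal{R}_{\mathrm{obl}}}
\newcommand{\Rada}{\mathcal{R}_{\mathrm{ada}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sym}{sym}
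\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Federated Bandit Convex Optimization against an Oblivious Adversary:\\
Min-Max Regret and Linear Speedup in $\tilde O(dM)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the min-max regret of federated convex optimization with two-point bandit feedback against an oblivious adversary. For Lipschitz convex losses in dimension $d$, with $M$ machines that communicate $R$ times in $T$ steps, the optimal average regret is
\[
\frac1{\sqrt T}+\sqrt{\frac d{MT}}+\min\Big\{\frac1{\sqrt R},\ \sqrt{\frac dT},\ \frac d{\sqrt{RT}}\Big\},
\]
capped at a constant. Standard baselines give the first two entries of the minimum. The third comes from a new algorithm. It shows that $M\le d$ machines obtain a \emph{linear speedup from $\tilde O(dM)$ communication rounds}, whereas earlier guarantees need a number of rounds linear in $T$. The losses may be non-smooth and may differ arbitrarily across machines and time. Our matching lower bound uses identical losses on all machines. For long horizons it shows that \emph{collaboration gives nothing until the number of rounds is about $d$}. Obliviousness is essential, as an adaptive adversary forces the number of rounds to be linear in $T$.
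\end{abstract}

\section{Introduction}\label{sec:intro}
In federated bandit convex optimization, each of $M$ machines faces its own sequence of convex losses $f_t^m:\rr^d\to\rr$. At step $t$, machine $m$ plays two points $x_t^{m,1},x_t^{m,2}$ and sees only the two loss values. Together the machines try to minimize the average regret
\begin{equation}\label{eq:problem}
\frac1{MT}\sum_{m\in[M],\,t\in[T]}\frac{f_t^m(x_t^{m,1})+f_t^m(x_t^{m,2})}2\;-\;\min_{\norm{x}\le B}\frac1{MT}\sum_{m\in[M],\,t\in[T]}f_t^m(x).
\end{equation}
They may communicate only once every $K$ steps, so there are $R=T/K$ rounds.

\citet{patel} introduced this problem to understand when collaboration helps against an adversary. They showed that it does not help when gradients are observed, but that it can help with bandit feedback. For $G$-Lipschitz losses, a lone machine has average regret of order $GB\sqrt{d/T}$ \citep{duchi,shamir}. The \textsc{FedOSGD} algorithm of \citet{patel} attains
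\begin{equation}\label{eq:old}
\frac{GB}{\sqrt T}+\frac{GB\sqrt d}{\sqrt{MT}}+\one_{K>1}\cdot\frac{GBd^{1/4}}{\sqrt R}.
\end{equation}
The middle term is a linear speedup in $M$. For $K>1$ it dominates only if $R\gtrsim MT/\sqrt d$, so the machines must keep communicating at a fixed frequency however long they run. \citet{patel} asked whether the last term is tight, and what structure would allow less communication.

In stochastic multi-armed and linear bandits, communication that barely grows with the horizon is enough \citep{wang}. Those algorithms estimate a fixed parameter, and they can communicate less as the estimate settles. An arbitrary sequence of convex losses has no such parameter. We show that a comparable saving is still possible, provided only that the adversary is \emph{oblivious}: it does not react to the machines' plays.

\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Linear Speedup in $\tilde O(dM)$ Rounds.} Algorithm~\ref{alg} replaces the last term of \eqref{eq:old} by $\tilde O(GBd/\sqrt{RT})$ and keeps the first two terms free of logarithms (Theorem~\ref{thm:upper}). The number of rounds needed for linear speedup drops from linear to polylogarithmic in $T$. We assume neither smoothness nor bounded heterogeneity.
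\item \textbf{A Matching Lower Bound.} Theorem~\ref{thm:lower} shows that the best of Algorithm~\ref{alg} and the standard baselines is optimal up to logarithmic factors for all $d,M,K,R$. If $K\ge d$ and $R\le d/\log(2MT)$, no algorithm beats a lone machine by more than a constant factor, even when all machines face the same losses.
\item \textbf{The Role of the Adversary.} A short variant of the lower bound shows that no such saving is possible against adaptive adversaries (Proposition~\ref{prop:adaptive}). For one machine, the two adversaries give the same rate. Under intermittent communication their rates can differ by a factor $\sqrt d$.
\end{itemize}

\section{Problem Setting}\label{sec:setting}
\paragraph{Notation.} We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants, and $\preceq$ for the semidefinite order. The norm $\norm\cdot$ is Euclidean, $\inner uv_P=u^\top Pv$, $\norm u_P^2=\inner uu_P$, and $\sym(A)=(A+A^\top)/2$. The unit ball is $\bb$, the projection onto it is $\Pi$, and $\dist(x)=\norm{x-\Pi x}$. We write $\avg$ for the average over machines and set $L=\log(2MT)$.

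\paragraph{Function Class.} Each loss is convex and $G$-Lipschitz on $\rr^d$. We do not require differentiability. As in \citet{patel}, the comparator has norm at most $B$ and the machines may play anywhere in $\rr^d$. Remark~\ref{rem:constrained} treats plays confined to the ball.

\paragraph{Adversary Model.} An \emph{oblivious} adversary knows the algorithm and fixes all $MT$ losses before play begins. An \emph{adaptive} adversary may choose the losses of step $t$ after seeing all earlier plays. Neither sees the algorithm's random seed.

\paragraph{Algorithm Class.} A \emph{round} consists of $K$ consecutive steps. A machine chooses its two points simultaneously, using its own past observations and everyone's observations from completed rounds. Plays are assumed integrable. Our lower bounds allow shared randomness and unlimited messages. Our algorithm needs neither.

\paragraph{Min-Max Regret.} Let $\Robl$ be the infimum over algorithms of the supremum over oblivious adversaries of the expectation of \eqref{eq:problem}. Define $\Rada$ in the same way for adaptive adversaries. Both are proportional to $GB$, so the proofs take $B=1$ and $G$ a constant.

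\paragraph{Outline of the paper.} Section~\ref{sec:related} reviews baselines and related work. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} presents the algorithm and the resulting min-max rate. The remaining proofs are in the appendices.

\section{Related Problem Settings and Baselines}\label{sec:related}
\paragraph{Baselines.} Always playing $0$ gives average regret at most $GB$. The \emph{non-collaborative} baseline runs two-point gradient descent \citep{agarwal,shamir} separately on each machine and gives $O(GB\sqrt{d/T})$. In the \emph{mini-batch} baseline, all machines query around one point for a whole round. The server then takes one projected gradient step, using the two-point estimates summed over the round and averaged over machines. This vector has second moment $O(G^2(K^2+dK/M))$, so the usual analysis gives $O(GB/\sqrt R+GB\sqrt{d/(MT)})$. In homogeneous smooth stochastic optimization, the better of the accelerated single-machine and mini-batch methods is optimal up to logarithms \citep{woodworth}. The analogous statement turns out to be false here.

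\paragraph{Other distributed settings.} Much of decentralized online learning charges each machine the \emph{average} of all machines' losses. There, $R$ communications force average regret $\Omega(1/\sqrt R)$ even with full information \citep{wan}. \citet{qiu} obtain near-optimal regret for multi-armed bandits in that model, with gossip at every step. In \eqref{eq:problem} each machine pays its own loss, and our algorithm relies on this. \citet{kanade} used obliviousness to reduce communication in a full-information experts problem where one site acts at a time.

\paragraph{Techniques we build on.} The idea that curvature can pay for the cost of perturbing a play comes from one-point bandit convex optimization \citep{ble,lg,fokkema,bakhtiari}. Our server is related to the online Newton step \citep{hak} and to Gaussian exponential weights \citep{hoeven}. It uses a log-determinant regularizer on moment matrices, as do \citet{zl}. Penalizing the distance to the domain follows \citet{co}. Our lower bound hides directions from parallel queries in the spirit of \citet{nemirovski} and of the wall function of \citet{bjlls}.

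\section{Collaboration Does Not Help with Few Rounds}\label{sec:lower}
\begin{theorem}[Lower Bound for Oblivious Adversaries]\label{thm:lower}
For all parameters, $\Robl\gtrsim GB/\sqrt T$. There is an absolute constant $C_1$ such that, if $d\ge C_1L$, then
\[
\Robl\gtrsim GB\cdot\min\bigg\{1,\ \frac1{\sqrt T}+\sqrt{\frac d{MT}}+\min\Big\{\frac1{\sqrt R},\sqrt{\frac dT},\frac d{\sqrt{RTL}}\Big\}\bigg\}.
\]
Both bounds hold even if $f_t^1=\dots=f_t^M$ for every $t$.
\end{theorem}

In the construction, the comparator is the endpoint of a random walk. Each round has a weak linear signal pointing along the next step of the walk, and a penalty for leaving its current position. The penalty stops a single machine from profiting from its poor estimate of the signal. We weaken the penalty along the rest of the walk, so that the comparator hardly pays it. In high dimension no query detects this change.

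We use one standard fact, proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:posterior}
Let $\theta\sim\mathcal N(0,s^2I)$ and $\xi_1,\xi_2,\ldots\sim\mathcal N(0,\tau^2I)$ be independent. At step $t$ an observer chooses some vectors $x$, based on earlier steps, and sees $\inner{\theta+\xi_t}x$ for each. After a fixed number of steps with at most $k$ scalar observations in total, the posterior mean $\hat\theta$ satisfies $\ee\norm{\hat\theta}^2\le ks^4/\tau^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound $GB/\sqrt T$ follows from independent linear losses with random signs \citep[Theorem~4.1]{patel}. For the other two terms we take $B=1$ and $G=3$, and split time into $n$ equal blocks. We use one construction with two choices of parameters:
\[
\text{(a)}\ \ n=1,\ \alpha=0,\ k=2MT;\qquad\qquad\text{(b)}\ \ n=R,\ \alpha=\sqrt{C_1L/d},\ k=2K.
\]
In both cases a query depends on the losses of its own block through at most $k$ observed values. These are the values seen by all machines in (a), and by the querying machine in (b). Set
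\[
\varepsilon=\min\bigg\{1,\sqrt{\frac d{64k(1+n\alpha^2)}}\bigg\},\qquad\lambda=\frac{\varepsilon\sqrt n}{32(1+n\alpha^2)}.
\]
We prove $\Robl\gtrsim\varepsilon/\sqrt n$. Case (a) then gives $\min\{1,\sqrt{d/(MT)}\}$, and case (b) gives the inner minimum. Call a quantity \emph{negligible} if, for any fixed $p$, it is at most $(2MT)^{-p}$ once $C_1$ is large enough. Since $\varepsilon/\sqrt n\ge1/(16MT)$, negligible errors do not affect the claim.

\emph{The losses.} Draw $v_1,\dots,v_n,\xi_1,\dots,\xi_T$ independently from $\mathcal N(0,I/(16d))$, and let
\[
c_r=-\frac1{\sqrt n}\sum_{s<r}v_s,\qquad \xs=c_{n+1},\qquad e_r=\xs-c_{r+1}.
\]
Define a Huber function and its weakened version,
\[
\Phi(w)=\max_{\norm g\le1}\Big\{\inner gw-\frac{\norm g^2}{2\lambda}\Big\},\qquad
\Phi_r(w)=\max_{\norm g\le1,\ \inner g{e_r}\le\alpha\norm g}\Big\{\inner gw-\frac{\norm g^2}{2\lambda}\Big\}.
\]
Both are convex, non-negative and $1$-Lipschitz, and $\Phi(w)$ increases with $\norm w$. The maximizer for $\Phi(w)$ is a non-negative multiple of $w$. Hence
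\begin{equation}\label{eq:hidden}
\Phi_r(w)=\Phi(w)\quad\text{whenever}\quad\inner w{e_r}\le\alpha\norm w.
\end{equation}
Let $\mathcal E_0$ be the event that all the vectors $v_r,\xi_t,c_r$, including $\xs$, have norm at most $1/2$. Each violates this with probability at most $e^{-d/2}$, so $\Pr(\mathcal E_0^c)$ is negligible. Outside $\mathcal E_0$ all losses are zero. On $\mathcal E_0$, at step $t$ of block $r$, every machine receives the $3$-Lipschitz loss
\[
f_t(x)=\inner{b_t}x+\Phi_r(x-c_r)+\dist(x),\qquad b_t=\varepsilon v_r+\xi_t.
\]
In either case $f_t\ge-1$.

\emph{The comparator.} We have $\ee\inner{b_t}\xs=-\varepsilon/(16\sqrt n)$. Since $\xs-c_r=e_r-v_r/\sqrt n$, on $\mathcal E_0$ we also have
\[
\Phi_r(\xs-c_r)\le\frac\lambda2\Big(\alpha+\frac{\norm{v_r}}{\sqrt n}\Big)^2\le\lambda\Big(\alpha^2+\frac1n\Big)=\frac\varepsilon{32\sqrt n}.
\]
Thus $\ee f_t(\xs)\le-\varepsilon/(32\sqrt n)$, up to a negligible error.

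\emph{An auxiliary game.} Run the algorithm, with the same seed, on the losses $\inner{b_t}x+\Phi(x-c_r)+\dist(x)$, whether or not $\mathcal E_0$ holds. In this game a query $x$ in block $r$ is independent of $e_r$. So $\inner{x-c_r}{e_r}>\alpha\norm{x-c_r}$ has probability at most $e^{-8d\alpha^2}$ in case (b). It is impossible in case (a), where $e_1=0$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and no query satisfies this inequality. By a union bound, $\Pr(\mathcal E^c)$ is negligible.

By \eqref{eq:hidden} and induction on $t$, the two games have the same queries and values on $\mathcal E$. There, $\norm{b_t}\le1$ and $c_r\in\bb$, so the loss at a query $x$ is at least
\[
Z=\inner{b_t}{\Pi x}+\Phi(\Pi x-c_r).
\]
We regard $Z$ as a random variable of the auxiliary game. Since $\ee Z^2\lesssim1$ and $f_t\ge-1$, the expected true loss of this query is at least $\ee Z$, up to a negligible error.

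\emph{The learner.} In the auxiliary game, condition on the seed and on all variables of earlier blocks. This fixes $c_r$, so observing a loss value amounts to observing $\inner{b_t}x$. Let $\hat\theta$ be the posterior mean of $\varepsilon v_r$ given the at most $k$ values available for choosing $x$. Lemma~\ref{lem:posterior} gives $\ee\norm{\hat\theta}^2\le k\varepsilon^4/(16d)$.

Put $w=\Pi x-c_r$. Since $\xi_t$ is independent of $x$ and $v_r$ is independent of $c_r$, we have $\ee\inner{b_t}{\Pi x}=\ee\inner{\hat\theta}w$. Taking $g=-\Pi\hat\theta$ in the definition of $\Phi$ gives
\[
\ee Z\ge-\frac{\ee\norm{\hat\theta}^2}{2\lambda}-\ee\big[\dist(\hat\theta)\norm w\big].
\]
The last term is negligible by Cauchy--Schwarz, because Jensen's inequality gives $\ee\dist(\hat\theta)^2\le\ee\dist(\varepsilon v_r)^2$. The first term is at least $-k\varepsilon^3(1+n\alpha^2)/(d\sqrt n)\ge-\varepsilon/(64\sqrt n)$.

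So the expected average regret is at least $\varepsilon/(64\sqrt n)$, up to a negligible error. The losses were drawn independently of the seed, so some fixed sequence is at least as bad.
\end{proof}

\textbf{Implications of Theorem~\ref{thm:lower}:} Suppose $K\ge d\ge C_1L$. If $R\le d/L$, the non-collaborative baseline is optimal up to a constant factor. Beyond that point, the theorem leaves room for an improvement by a factor of about $\sqrt{R/d}$. An adaptive adversary leaves no such room. It can subtract each machine's estimate of the signal from that machine's loss, and has nothing to hide. Appendix~\ref{app:lower} turns this into a proof of the following bound.

\begin{proposition}[Obliviousness Cannot Be Dropped]\label{prop:adaptive}
If $d\ge C_1L$, then $\Rada\gtrsim GB\min\{1/\sqrt R,\sqrt{d/T}\}$.
\end{proposition}

\section{Collaboration Helps Beyond $d$ Rounds}\label{sec:upper}
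We first explain what must be overcome. Take $G=B=1$. A server that makes one gradient step of size $\eta$ per round pays $\eta\norm S^2$ in regret, where $S$ is the round's total gradient. This can be $\eta K^2$, which is the weakness of mini-batching. Local gradient steps of size a constant times $\eta$ earn this amount back. However, they also move the iterates by noise. On curved losses the noise can cost $\eta dK$ per round, and averaging over machines does not reduce this cost.

Our algorithm, \textsc{FedTwin}, turns that cost into information. Each machine runs \emph{two} noisy local trajectories on its losses. Against an oblivious adversary, the noise is costly only if the gradients along the two trajectories disagree. Convexity then supplies two different affine lower bounds on the losses. Their maximum exceeds their average by the absolute value of an affine function $h$. So every comparator away from $\{h=0\}$ is worse than the average gradient suggests. The server converts this into a quadratic loss and shrinks a matrix $\Sigma$ that preconditions later local steps. Roughly, each $\tilde O(\sqrt K)$ of cost lowers $\log\det\Sigma$ by one, and a total decrease of $d\log T$ is all that we ever pay for.

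\paragraph{Parameters.} Let $\ell=C_0\log(2dT)$ for a large absolute constant $C_0$, and set
\begin{equation}\label{eq:params}
\nu=\sqrt\ell,\quad\beta=\frac1{\ell^2\sqrt K},\quad\Lambda=\ell^{3/2}\sqrt K,\quad\delta=\frac1{T\sqrt d},\quad
\eta=\min\Big\{\frac1{\sqrt{T(1+d/M)}},\frac\beta{d\ell}\Big\}.
\end{equation}

\paragraph{The server.} Its state lies in $\mathcal X=\{(\mu,\Sigma):\Sigma\succ0,\ \norm\mu^2+\tr\Sigma\le2\}$. A state $X=(\mu,\Sigma)$ determines the preconditioner
\[
P=(\beta^{-1}\Sigma^{-1}+\eta^{-1}I)^{-1}.
\]
This matrix commutes with $\Sigma$ and satisfies $P\preceq\eta I$ and $\Sigma^{-1}P\preceq\beta I$. For $X'=(\mu',\Sigma')$, and for a quadratic polynomial $q$ with second-order part $x^\top Qx$, define
\begin{align*}
q[X']&=q(\mu')+\tr(Q\Sigma'),\\
V(X',X)&=\norm{\mu'-\mu}_{P^{-1}}^2+\beta^{-1}\big(\tr(\Sigma^{-1}\Sigma')-d-\log\det(\Sigma^{-1}\Sigma')\big).
\end{align*}
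In the coordinates $(\mu,W)$ with $W=\Sigma+\mu\mu^\top$, the set $\mathcal X$ is convex and $q[\cdot]$ is affine. In these coordinates $V$ is the Bregman divergence of the convex function
\[
\frac{\norm\mu^2}\eta-\frac1\beta\log\det\begin{pmatrix}W&\mu\\\mu^\top&1\end{pmatrix}.
\]
The server's update is therefore a convex program, even when $q$ is not convex.

\begin{algorithm}[!t]
\DontPrintSemicolon
\caption{\textsc{FedTwin} with two-point bandit feedback ($G=B=1$)}\label{alg}
Initialize $X_1=(0,I/d)$\;
\For{$r=1,\dots,R$}{
Let $(\mu,\Sigma)=X_r$. \textbf{Communicate to machines:} $\mu$ and $P$\;
\For{each machine $m$ \textbf{in parallel} (index $m$ omitted)}{
$U_0^+=U_0^-=0$\;
\For{steps $t=1,\dots,K$ of the round}{
$x_t^\sigma=\mu-8PU_{t-1}^\sigma$ for $\sigma\in\{+,-\}$, and $x_t=(x_t^++x_t^-)/2$\;
Draw independent $z_t^{\sigma,j}\sim\mathcal N(0,I)$ for the four pairs $(\sigma,j)\in\{+,-\}\times\{0,1\}$\;
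Draw a pair $(\sigma_t,j_t)$ uniformly and set $z_t=z_t^{\sigma_t,j_t}$\;
\textbf{Play} $x_t^{\sigma_t}+\delta z_t$ and $x_t^{\sigma_t}-\delta z_t$\;
$y_t=\big((f_t+\dist)(x_t^{\sigma_t}+\delta z_t)-(f_t+\dist)(x_t^{\sigma_t}-\delta z_t)\big)/(2\delta)$\;
If $|y_t|>\nu$, set $y_t'=y_t$. Otherwise draw $y_t'\in\{-\nu,\nu\}$ with mean $y_t$\;
$a_t^{\sigma_t,j_t}=4y_t'z_t$, and $a_t^{\sigma,j}=4\nu z_t^{\sigma,j}$ for the other three pairs\;
$U_t^\sigma=U_{t-1}^\sigma+a_t^{\sigma,0}$ for both $\sigma$\;
}
$\hat S=\sum_ty_tz_t$, \ $\hat h(x)=\sum_t\sigma_ty_t\inner{z_t}{x-\Pi x_t}$, \ $\hat D=\nabla\hat h$\;
$N^\sigma=\sum_t(a_t^{\sigma,0}-a_t^{\sigma,1})$, \ $N=(N^+-N^-)/2$\;
\textbf{Communicate to server:} $\hat S$, $\hat h$ and $N$\;
}
$p^m=-24\Sigma^{-1}PN^m$, \ $\iota^m=\one\{|\hat h^m(\mu)|\le\Lambda\}$, \ $\kappa^m=\frac12(1-\iota^m)\sign\hat h^m(\mu)$\;
$Y=\beta\,\Sigma^{1/2}\sym\big(\avg\,\iota^mp^m(\hat D^m)^\top\big)\Sigma^{1/2}$, \ $J=\one\{\norm Y_F\le1/2\}$\;
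$q(x)=\avg\big[\inner{\hat S^m}{x-\mu}+\big(\kappa^m+J\iota^m\inner{p^m}{x-\mu}\big)\hat h^m(x)\big]$\;
$X_{r+1}=\arg\min_{X\in\mathcal X}\ q[X]+V(X,X_r)$\;
}
\end{algorithm}

\paragraph{The machines.} From one two-point query, a machine builds two unbiased gradient estimates for each trajectory. The estimate $a_t^{\sigma,0}$ drives trajectory $\sigma$, and $a_t^{\sigma,1}$ is held out. Their accumulated difference $N^\sigma$ is an observable, mean-zero proxy for the noise that moved the trajectory. Rounding $y_t$ to $\pm\nu$ makes that noise nearly additive and Gaussian. The indicators $\iota^m$ and $J$ are safeguards that keep the server's step stable.

\begin{theorem}[Regret Guarantee of \textsc{FedTwin}]\label{thm:upper}
For all $d,M,K,R$ and every oblivious adversary, Algorithm~\ref{alg} with the parameters \eqref{eq:params}, applied after rescaling to $G=B=1$, has expected average regret
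\[
O\bigg(\frac{GB}{\sqrt T}+\frac{GB\sqrt d}{\sqrt{MT}}+\frac{GB\,d\log^3(2dT)}{\sqrt{RT}}\bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Together with the baselines and Theorem~\ref{thm:lower}, it gives the min-max rate.

\begin{corollary}[Min-Max Regret]\label{cor:minmax}
Let
\[
\Gamma=\min\bigg\{1,\ \frac1{\sqrt T}+\sqrt{\frac d{MT}}+\min\Big\{\frac1{\sqrt R},\sqrt{\frac dT},\frac d{\sqrt{RT}}\Big\}\bigg\}.
\]
For all $d,M,K,R$, we have $\ GB\,\Gamma/\sqrt{\log(2MT)}\lesssim\Robl\lesssim GB\,\Gamma\log^3(2dT)$.
\end{corollary}
\begin{proof}
For the upper bound, run the best of \textsc{FedTwin} and the three baselines. For $d\ge C_1L$ the lower bound is Theorem~\ref{thm:lower}. For $d<C_1L$ we have $\Gamma\le3\sqrt{d/T}\lesssim\sqrt{L/T}$, so it follows from $\Robl\gtrsim GB/\sqrt T$.
\end{proof}

\textbf{Implications of Theorem~\ref{thm:upper} and Corollary~\ref{cor:minmax}:} Let $d\ge C_1L$ and $M\le d$. Because of the term $1/\sqrt T$, a speedup beyond order $d$ is impossible in any case. The linear speedup rate $O(GB\sqrt{d/(MT)})$ is attained as soon as
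\[
R\gtrsim M\cdot\min\{T/d,\ d\log^6(2dT)\}.
\]
Conversely, for $s$ above an absolute constant, regret $GB\sqrt{d/(sT)}$ requires $R\gtrsim s\min\{T/d,\ d/L\}$. So for $T\ge d^2$, linear speedup takes $\tilde\Theta(dM)$ rounds. By Proposition~\ref{prop:adaptive}, it takes $\Omega(MT/d)$ rounds against an adaptive adversary. For example, if $M=d\le K$ and $R\ge d^2\log^6(2dT)$, then $\Robl$ is of order $GB/\sqrt T$ while $\Rada\gtrsim GB\sqrt{d/T}$.

Heterogeneity plays no role in the oblivious rate. The upper bound allows unrelated losses on different machines, and the lower bound uses identical ones.

\begin{remark}[Constrained Plays]\label{rem:constrained}
Corollary~\ref{cor:minmax} also holds if plays must lie in the ball, provided $|f_t^m|\le GB$ there. The losses in Theorem~\ref{thm:lower} satisfy this bound. For the upper bound, take $G=B=1$ and use the extension of \citet{fokkema}:
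\[
\bar f(x)=\min_{s\ge\max\{1,\norm x\}}\{sf(x/s)+2(s-1)\}.
\]
It is convex, being a partial minimum of a jointly convex function. The expression is non-decreasing in $s$, so $\bar f(x)=\max\{1,\norm x\}(f(\Pi x)+2)-2$. Thus $\bar f$ is $4$-Lipschitz, equals $f$ on $\bb$, and satisfies $\bar f(x)\ge f(\Pi x)$. One runs the algorithm on $\bar f$ and plays the projected points.
\end{remark}

\textbf{Limitations of Algorithm~\ref{alg}.} A machine uploads only $3d+1$ numbers per round. However, the server broadcasts a $d\times d$ matrix and solves a log-determinant program, and a local step takes $O(d^2)$ time. The guarantee holds in expectation.

\section{Conclusion and Future Work}
Against an oblivious adversary and over long horizons, each unit of speedup in federated two-point bandit convex optimization costs about $d$ rounds of communication, and this price is optimal. Several questions remain.
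\begin{enumerate}
\item With one-point feedback and general convex losses, can linear speedup be obtained from a number of rounds polylogarithmic in $T$?
\item Can the same rate be reached with $O(d)$ time per step and $O(d)$ numbers per broadcast?
\item Are $\tilde\Omega(dM)$ rounds still needed if the machines may choose when to communicate?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2010)]{agarwal} A.~Agarwal, O.~Dekel, and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. \emph{COLT}, 2010.
\bibitem[Bakhtiari et~al.(2026)]{bakhtiari} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem[Bubeck et~al.(2017)]{ble} S.~Bubeck, Y.~T. Lee, and R.~Eldan. Kernel-based methods for bandit convex optimization. \emph{STOC}, 2017.
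\bibitem[Bubeck et~al.(2019)]{bjlls} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[Cutkosky and Orabona(2018)]{co} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[Duchi et~al.(2015)]{duchi} J.~Duchi, M.~Jordan, M.~Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Transactions on Information Theory}, 2015.
\bibitem[Fokkema et~al.(2024)]{fokkema} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024.
\bibitem[Hazan et~al.(2007)]{hak} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
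\bibitem[Kanade et~al.(2012)]{kanade} V.~Kanade, Z.~Liu, and B.~Radunovi\'c. Distributed non-stochastic experts. \emph{NeurIPS}, 2012.
\bibitem[Lattimore and Gy\"orgy(2023)]{lg} T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex optimisation. \emph{COLT}, 2023.
\bibitem[Nemirovski(1994)]{nemirovski} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 1994.
\bibitem[Patel et~al.(2023)]{patel} K.~K. Patel, L.~Wang, A.~Saha, and N.~Srebro. Federated online and bandit convex optimization. \emph{ICML}, 2023. arXiv:2311.17586.
\bibitem[Qiu et~al.(2026)]{qiu} H.~Qiu, M.~Zhang, and N.~Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.
\bibitem[Shamir(2017)]{shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{JMLR}, 2017.
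\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 1996.
\bibitem[van der Hoeven et~al.(2018)]{hoeven} D.~van der Hoeven, T.~van Erven, and W.~Kot{\l}owski. The many faces of exponential weights in online learning. \emph{COLT}, 2018.
\bibitem[Villani(2009)]{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Wan et~al.(2022)]{wan} Y.~Wan, G.~Wang, W.-W. Tu, and L.~Zhang. Projection-free distributed online learning with sublinear communication complexity. \emph{JMLR}, 2022.
\bibitem[Wang et~al.(2020)]{wang} Y.~Wang, J.~Hu, X.~Chen, and L.~Wang. Distributed bandit learning: Near-optimal regret with efficient communication. \emph{ICLR}, 2020.
\bibitem[Woodworth et~al.(2021)]{woodworth} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
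\bibitem[Zimmert and Lattimore(2022)]{zl} J.~Zimmert and T.~Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.
\end{thebibliography}

\appendix
\section{Remaining Lower Bound Proofs}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
Before each step, the posterior is Gaussian with some covariance $C\preceq s^2I$. Let the columns of $E$ be an orthonormal basis for the span of the vectors chosen at this step. The posterior mean moves by a conditionally centered vector with covariance $CE(E^\top CE+\tau^2I)^{-1}E^\top C$. Its trace is at most $\operatorname{rank}(E)\,s^4/\tau^2$. Sum over these orthogonal increments.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Define $v_r,\xi_t,b_t,c_r,e_r,\xs$ and $\mathcal E_0$ as in the proof of Theorem~\ref{thm:lower}, with $n=R$ and $\varepsilon^2=\min\{1,d/(4K)\}$. For step $t$ of round $r$, let $\hat\theta_t^m$ be the Gaussian posterior mean of $\varepsilon v_r$ given the pairs $(x,\inner{b_s}x)$ for machine $m$'s queries at earlier steps $s$ of that round. Both the adversary and the machine can compute it. Consider the losses
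\[
f_t^m(x)=\inner{b_t-\Pi\hat\theta_t^m}x+2\dist(x).
\]
On $\mathcal E_0$ they are $4$-Lipschitz, and the adversary uses them. Otherwise it uses zero losses. On $\mathcal E_0$, the regret of a query $x$ is at least $\inner{b_t-\Pi\hat\theta_t^m}{\Pi x-\xs}$. As before, at negligible cost we may take the expectation of this quantity in the game that ignores $\mathcal E_0$, and replace $\Pi\hat\theta_t^m$ by $\hat\theta_t^m$.

In that game $\ee\inner{b_t-\hat\theta_t^m}{\Pi x}=0$. Moreover, $\hat\theta_t^m$ is centered given $c_r$ and is independent of $e_r$. So Lemma~\ref{lem:posterior} gives
\[
-\ee\inner{b_t-\hat\theta_t^m}\xs=\frac1{\sqrt R}\Big(\frac\varepsilon{16}-\frac{\ee\norm{\hat\theta_t^m}^2}\varepsilon\Big)\ge\frac\varepsilon{16\sqrt R}\Big(1-\frac{2K\varepsilon^2}d\Big)\ge\frac\varepsilon{32\sqrt R}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
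Fix the losses and a best comparator $\xs\in\bb$, which is then deterministic. Fix a round and condition on everything before it. Until we sum over rounds, $\ee$ is this conditional expectation, and under it the machines are independent. We omit the machine index when possible. Let $\mathcal F_t$ be generated by a machine's randomness in the first $t$ steps of the round. Implicit constants do not depend on $C_0$.

Let $F_t(x)=\ee_{z\sim\mathcal N(0,I)}(f_t+\dist)(x+\delta z)$. This function is convex, differentiable and $2$-Lipschitz. Define
\begin{gather*}
g_t^\sigma=\nabla F_t(x_t^\sigma),\qquad g_t=\frac{g_t^++g_t^-}2,\qquad\gamma_t=\frac{g_t^+-g_t^-}2,\qquad w_t=\frac{x_t^+-x_t^-}2,\\
S^\sigma=\sum_tg_t^\sigma,\qquad S=\sum_tg_t,\qquad D=\sum_t\gamma_t,\qquad h(x)=\sum_t\inner{\gamma_t}{x-\Pi x_t},
\end{gather*}
and let $e=\hat h(\xs)-h(\xs)$.

\paragraph{Means and tails.} Given $\mathcal F_{t-1}$ and $(\sigma_t,j_t)$, the value $y_t$ is an odd, $2$-Lipschitz function of $z_t$. Hence it has second moment at most $4$, and $|y_t|>u$ with probability at most $2\exp(-u^2/8)$. By Gaussian integration by parts, $y_tz_t$ has conditional mean $g_t^{\sigma_t}$. So, given only $\mathcal F_{t-1}$, the vectors $y_tz_t$, $\sigma_ty_tz_t$ and $a_t^{\sigma,j}$ have means $g_t$, $\gamma_t$ and $g_t^\sigma$.

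A product of two sub-Gaussian variables is sub-exponential. A sum of $K$ martingale differences with conditional sub-exponential norm at most $b$ has sub-exponential norm $O(b\sqrt K)$. Thus, for every fixed unit vector $v$,
\begin{equation}\label{eq:tails}
\begin{aligned}
\norm{\inner v{\hat S-S}}_{\psi_1},\ \norm{\inner v{\hat D-D}}_{\psi_1},\ \norm e_{\psi_1}&\lesssim\sqrt K,\\
\norm{\inner vN}_{\psi_1},\ \norm{\inner v{U_K^\sigma-S^\sigma}}_{\psi_1}&\lesssim\sqrt{\ell K}.
\end{aligned}
\end{equation}
The same bounds hold for $L^2$ norms. Apply \eqref{eq:tails} along the coordinate axes and along $\Sigma^{-1}P(\xs-\mu)$, a vector of norm at most $3\beta$. For each machine this gives an event $\mathcal G$, of probability at least $1-8d\exp(-\ell)$, on which
\begin{equation}\label{eq:good}
\norm N^2+\norm{\hat D-D}^2\lesssim d\ell^3K,\qquad|e|\lesssim\ell\sqrt K,\qquad|\inner p{\xs-\mu}|\lesssim\beta\ell^{3/2}\sqrt K=\ell^{-1/2}.
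\end{equation}
Every quantity that we integrate over $\mathcal G^c$ has second moment polynomial in $dT\ell$, uniformly in the server's state. By Cauchy--Schwarz, each such integral is $O(1/T)$ when $C_0$ is large.

\paragraph{A symmetry.} Fix $\sigma$. At step $t$, exchange $z_t^{\sigma,0}$ with $z_t^{\sigma,1}$, and flip $j_t$ if $\sigma_t=\sigma$. This preserves the law of the step and exchanges $a_t^{\sigma,0}$ with $a_t^{\sigma,1}$. It leaves $\sigma_t,y_t,z_t$ and $a_t^{-\sigma,0}$ unchanged. Therefore
\begin{equation}\label{eq:swap}
\ee\big[a_t^{\sigma,0}-a_t^{\sigma,1}\mid\mathcal F_{t-1},\sigma_t,y_t,z_t,a_t^{-\sigma,0}\big]=0.
\end{equation}

Let $\mathrm{Reg}_r$ be the regret against $\xs$, summed over the round and averaged over the machines and the two plays. We use four lemmas. In the first, $-24\inner DN_P$ is the cost of the local noise.

\begin{lemma}[Local Steps]\label{lem:local}
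\[
\ee\,\mathrm{Reg}_r\le\ee\avg\Big[\inner S{\mu-\xs}-\tfrac12|h(\xs)|-24\inner DN_P-2\norm S_P^2-4\norm D_P^2\Big]+O(\eta K+K/T).
\]
\end{lemma}

\begin{lemma}[The Server's Loss Accounts for the Noise]\label{lem:model}
\[
\ee\big(q[X_r]-q(\xs)\big)\ge\ee\avg\Big[\inner S{\mu-\xs}-\tfrac12|h(\xs)|-24\inner DN_P-\norm D_P^2\Big]-\frac{\ee\norm Y_F^2}\beta-O(1/T).
\]
\end{lemma}

\begin{lemma}[Server Step]\label{lem:server}
For every $X^\star\in\mathcal X$,
\[
q[X_r]-q[X^\star]\le V(X^\star,X_r)-V(X^\star,X_{r+1})+\tfrac12\norm{\nabla q(\mu)}_P^2+\norm Y_F^2/\beta.
\]
\end{lemma}

\begin{lemma}[Variance Reduction]\label{lem:variance}
\begin{align*}
\tfrac12\ee\norm{\nabla q(\mu)}_P^2&\le\ee\avg\big[2\norm S_P^2+\norm D_P^2\big]+O\big(\eta K(1+d/M)\big),\\
\ee\norm Y_F^2/\beta&\lesssim\eta K(1+d/M)+1/T.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $X^\star=(\xs,I/(dT))\in\mathcal X$. By \eqref{eq:tails}, $\ee\norm p^2\lesssim\beta^2d\ell K\le d$ and $\ee\norm{\hat D}^2\lesssim dK^2$. Hence
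\[
\ee\big|q[X^\star]-q(\xs)\big|\le\frac{\avg\ee\norm p\norm{\hat D}}{dT}\lesssim\frac KT.
\]
Combine this with the four lemmas. The coefficients of $\norm S_P^2$ and $\norm D_P^2$ add up to $0$ and $-2$, so
\[
\ee\,\mathrm{Reg}_r\le\ee\big[V(X^\star,X_r)-V(X^\star,X_{r+1})\big]+O\big(\eta K(1+d/M)+K/T\big).
\]
We have $V\ge0$ and $V(X^\star,X_1)\le1/\eta+d(1+\log T)/\beta$. Taking full expectations and summing over rounds,
\[
\sum_r\ee\,\mathrm{Reg}_r\lesssim\frac1\eta+\frac{d\ell}\beta+\eta T\Big(1+\frac dM\Big)\lesssim\sqrt{T\Big(1+\frac dM\Big)}+d\ell^3\sqrt K.
\]
Divide by $T$ and use $\sqrt K/T=1/\sqrt{RT}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}
\paragraph{One step.} By Jensen's inequality for $\dist$, the mean loss of the two plays at step $t$, given $\mathcal F_{t-1}$, is at most $\frac12(F_t(x_t^+)+F_t(x_t^-))-\dist(x_t)$. Also $f_t(\xs)\ge F_t(\xs)-2\delta\sqrt d=F_t(\xs)-2/T$. For either $\sigma$, convexity gives
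\[
F_t(x_t^{-\sigma})\le F_t(x_t^\sigma)-2\sigma\inner{g_t^{-\sigma}}{w_t},\qquad F_t(x_t^\sigma)-F_t(\xs)\le\inner{g_t^\sigma}{x_t+\sigma w_t-\xs}.
\]
Combining these and choosing the better $\sigma$,
\begin{align*}
\frac{F_t(x_t^+)+F_t(x_t^-)}2-F_t(\xs)&\le\min_\sigma\inner{g_t^\sigma}{x_t-\xs}+2\inner{\gamma_t}{w_t}\\
&=\inner{g_t}{x_t-\xs}-|\inner{\gamma_t}{\xs-x_t}|+2\inner{\gamma_t}{w_t}.
\end{align*}
Since $\norm{\gamma_t}\le2$, we have $|\inner{\gamma_t}{\xs-x_t}|+\dist(x_t)\ge\frac12|\inner{\gamma_t}{\xs-\Pi x_t}|$. Summing over $t$, the machine's expected regret in the round is at most
\begin{equation}\label{eq:onestep}
\ee\Big[\inner S{\mu-\xs}-\tfrac12|h(\xs)|+\sum_t\inner{g_t}{x_t-\mu}+2\sum_t\inner{\gamma_t}{w_t}\Big]+\frac{2K}T.
\end{equation}

\paragraph{Which noise affects which trajectory.} Let $\chi_t^\sigma=4\cdot\one\{(\sigma_t,j_t)=(\sigma,1)\}$, and decompose
\[
U_K^\sigma-S^\sigma=N^\sigma+\rho^\sigma+\omega^\sigma,\qquad\rho^\sigma=\sum_t(\chi_t^\sigma-1)g_t^\sigma,\qquad\omega^\sigma=\sum_t(a_t^{\sigma,1}-\chi_t^\sigma g_t^\sigma).
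\]
The increments of $\rho^\sigma$ are martingale differences, so $\ee\norm{\rho^\sigma}_P^2\le12\eta K$. We claim that for all $\sigma,\sigma'$,
\begin{equation}\label{eq:cross}
\ee\inner{S^{-\sigma}}{N^\sigma}_P=0,\qquad\ee\inner{S^{\sigma'}}{\omega^\sigma}_P=0.
\end{equation}
This is the main use of obliviousness. Because the losses are fixed, the law of $a_t^{\sigma',0}$ given $\mathcal F_{t-1}$ depends only on $U_{t-1}^{\sigma'}$. So $\ee[S^{\sigma'}\mid\mathcal F_t]$ is a function of $a_1^{\sigma',0},\dots,a_t^{\sigma',0}$. By \eqref{eq:swap}, the $t$-th increment of $N^\sigma$ is centered given $\mathcal F_{t-1}$ and $a_t^{-\sigma,0}$. The $t$-th increment of $\omega^\sigma$ is centered given $\mathcal F_{t-1}$, $(\sigma_t,j_t)$ and $a_t^{\sigma',0}$, since the four estimates are independent given $\mathcal F_{t-1}$ and $(\sigma_t,j_t)$. This proves \eqref{eq:cross}. In particular,
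\begin{equation}\label{eq:same}
\ee\Big\langle S,\frac{N^++N^-}2\Big\rangle_P=\frac14\sum_\sigma\ee\inner{S^\sigma}{N^\sigma}_P=\ee\inner DN_P.
\end{equation}

\paragraph{The two sums in \eqref{eq:onestep}.} Let $\bar U_t=(U_t^++U_t^-)/2$, so that $x_t-\mu=-8P\bar U_{t-1}$. The process $\bar U_t-\sum_{s\le t}g_s$ is a martingale and $g_t$ is $\mathcal F_{t-1}$-measurable. Hence
\begin{align*}
\ee\sum_t\inner{g_t}{\bar U_{t-1}}_P&=\ee\sum_{s<t}\inner{g_t}{g_s}_P+\ee\inner S{\bar U_K-S}_P\\
&=\tfrac12\ee\norm S_P^2-\tfrac12\ee\sum_t\norm{g_t}_P^2+\ee\inner DN_P+\ee\Big\langle S,\frac{\rho^++\rho^-}2\Big\rangle_P\\
&\ge\tfrac14\ee\norm S_P^2+\ee\inner DN_P-O(\eta K).
\end{align*}
The second line uses \eqref{eq:cross} and \eqref{eq:same}. The third uses $\inner S\rho_P\ge-\frac14\norm S_P^2-\norm\rho_P^2$. The same computation applies to half-differences in place of averages, since $w_t=-8P(U_{t-1}^+-U_{t-1}^-)/2$. We obtain
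\begin{align*}
\ee\sum_t\inner{g_t}{x_t-\mu}&\le-2\ee\norm S_P^2-8\ee\inner DN_P+O(\eta K),\\
\ee\sum_t\inner{\gamma_t}{w_t}&\le-2\ee\norm D_P^2-8\ee\inner DN_P+O(\eta K).
\end{align*}
Substitute these in \eqref{eq:onestep} and average over machines.\qed

\section{Proof of Lemma~\ref{lem:model}}
Since $\hat D^\top\Sigma p=-24\inner{\hat D}N_P$, we have $q[X_r]-q(\xs)=\avg[\inner{\hat S}{\mu-\xs}+\Psi]$, where
\[
\Psi=\kappa\big(\hat h(\mu)-\hat h(\xs)\big)+J\iota\big(-24\inner{\hat D}N_P-\inner p{\xs-\mu}\hat h(\xs)\big).
\]
We compare $\Psi$ with the untruncated variable
\[
\Xi=-24\inner{\hat D}N_P-\inner p{\xs-\mu}\,e.
\]
Both $\hat D-D$ and $e$ are sums of martingale differences whose $t$-th terms are determined by $\mathcal F_{t-1}$ and $(\sigma_t,y_t,z_t)$. By \eqref{eq:swap}, they are uncorrelated with $N$, and hence with $p$. So $\ee\,\Xi=-24\,\ee\inner DN_P$.

On $\mathcal G$, the bounds \eqref{eq:good} and $\eta\le1/(d\ell^3\sqrt K)$ give $\norm N_P^2+\norm{\hat D-D}_P^2\lesssim\sqrt K$. For large $C_0$ it follows that, on $\mathcal G$,
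\[
|\inner p{\xs-\mu}|\le\tfrac12,\qquad|e|\le\tfrac\Lambda2,\qquad\Xi\le\norm D_P^2+O(\ell\sqrt K)\le\norm D_P^2+\tfrac\Lambda4.
\]
We claim that on $\mathcal G$,
\begin{equation}\label{eq:cases}
\Psi\ge\Xi-\tfrac12|h(\xs)|-\norm D_P^2-\norm Y_F^2/\beta.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\iota=J=1$, then $\kappa=0$ and $\Psi=\Xi-\inner p{\xs-\mu}h(\xs)\ge\Xi-\frac12|h(\xs)|$.
\item If $\iota=0$, then $\Psi\ge\frac12(\Lambda-|e|-|h(\xs)|)\ge\frac\Lambda4-\frac12|h(\xs)|$, and $\frac\Lambda4\ge\Xi-\norm D_P^2$.
\item If $\iota=1$ and $J=0$, then $\Psi=0$ and $\norm Y_F^2/\beta>\frac1{4\beta}\ge\frac\Lambda4\ge\Xi-\norm D_P^2$.
\end{itemize}
Take expectations in \eqref{eq:cases}. The event $\mathcal G^c$ costs at most $\ee[(|\Psi|+|\Xi|)\one_{\mathcal G^c}]=O(1/T)$. Finally use $\ee\hat S=\ee S$.\qed

\section{Proof of Lemma~\ref{lem:server}}
The server's objective tends to infinity as the matrix component of its argument becomes singular. So the minimum is attained in $\mathcal X$. First-order optimality and the three-point identity for Bregman divergences give
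\[
q[X_{r+1}]+V(X_{r+1},X_r)\le q[X^\star]+V(X^\star,X_r)-V(X^\star,X_{r+1}).
\]
It remains to bound the left side from below. Let $Q$ be the symmetric matrix of the second-order part of $q$, so that $\beta\Sigma^{1/2}Q\Sigma^{1/2}=JY$. Write $X_{r+1}=(\mu+u,\Sigma^{1/2}Z\Sigma^{1/2})$. The left side equals
\[
q(\mu)+\Big\{\inner{\nabla q(\mu)}u+u^\top Qu+\norm u_{P^{-1}}^2\Big\}+\frac1\beta\Big\{\tr\big((I+JY)Z\big)-d-\log\det Z\Big\}.
\]
Since $\norm{JY}_F\le1/2$, we have $Q\succeq-\Sigma^{-1}/(2\beta)\succeq-P^{-1}/2$. So the first bracket is at least $-\frac12\norm{\nabla q(\mu)}_P^2$. The second bracket is minimized at $Z=(I+JY)^{-1}$, where it equals $\log\det(I+JY)$. This is at least $\tr(JY)-\norm Y_F^2$, because $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Finally, $q(\mu)+\tr(JY)/\beta=q[X_r]$.\qed

\section{Proof of Lemma~\ref{lem:variance}}
We first show that the local dynamics cannot concentrate the noise of all $d$ coordinates into a few directions.

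\begin{lemma}\label{lem:direction}
$\ee\norm D_\Sigma^2\lesssim\ell K$.
\end{lemma}
\begin{proof}
Fix $\sigma$, and write $U_t=U_t^\sigma$ and $a_t=a_t^{\sigma,0}$. Recall that $(U_t)$ is a Markov chain.

\emph{The noise is nearly Gaussian.} Condition on $U_{t-1}$. Let $y(z)$ be the difference quotient at $x_t^\sigma$ in direction $z$, and let $y^\circ(z)$ be its clipping to $[-\nu,\nu]$. Put $s=\sign y_t'$ if $(\sigma_t,j_t)=(\sigma,0)$, and $s=1$ otherwise. Then
\[
\ee\norm{a_t-4\nu sz_t^{\sigma,0}}^2\le16\,\ee\big[y(z)^2\norm z^2\one\{|y(z)|>\nu\}\big]\lesssim d\exp(-\ell/16)\lesssim1.
\]
The pair $(\sigma,0)$ is selected with probability $1/4$, and then $\Pr(s=1\mid z)=(1+y^\circ(z)/\nu)/2$. Since $y^\circ$ is odd, $sz_t^{\sigma,0}$ has density $1+y^\circ/(4\nu)$ with respect to $\mathcal N(0,I)$. Its $\chi^2$ divergence from $\mathcal N(0,I)$, and hence its relative entropy, is at most $1/(4\nu^2)$.

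The inequality of \citet{talagrand} states that $W_2^2(\pi,\mathcal N(0,I))\le2\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,I))$ for every law $\pi$, where $W_2$ is the quadratic Wasserstein distance. Optimal couplings can be chosen measurably in $U_{t-1}$ \citep[Corollary~5.22]{villani}. So we can realize the chain together with vectors $\zeta_t\sim\mathcal N(0,I)$, each independent of $(a_s,\zeta_s)_{s<t}$, such that
\[
\ee\norm{a_t-4\nu\zeta_t}^2\lesssim1.
\]

\emph{Comparison with a Gaussian recursion.} Define $U_0'=0$ and
\[
U_t'=U_{t-1}'+g_t'+4\nu\zeta_t,\qquad g_t'=\nabla F_t(\mu-8PU_{t-1}').
\]
Monotonicity of $\nabla F_t$ gives $\inner{U_{t-1}-U_{t-1}'}{g_t^\sigma-g_t'}_P\le0$. The increment $a_t-4\nu\zeta_t-g_t'$ of $U_t-U_t'$ has conditional mean $g_t^\sigma-g_t'$ and second moment $O(1)$. Expanding the square and summing over $t$,
\begin{equation}\label{eq:couple}
\ee\norm{U_K-U_K'}_P^2\lesssim\eta K.
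\end{equation}

\emph{The recursion is nearly Lipschitz in its noise.} Run it with two sequences $\zeta,\zeta'\in\rr^{dK}$, and let $\Delta_t$ be the $P$-distance between the two values of $U_t'$. Monotonicity and $\norm{\nabla F_t}\le2$ give
\[
\Delta_t\le\sqrt{\Delta_{t-1}^2+16\eta}+4\nu\sqrt\eta\,\norm{\zeta_t-\zeta_t'}.
\]
By induction, $\Delta_t\le4\sqrt{\eta t}+4\nu\sqrt\eta\sum_{s\le t}\norm{\zeta_s-\zeta_s'}$. Hence $\Delta_K\le4\sqrt{\eta K}\,(1+\nu\norm{\zeta-\zeta'})$.

Fix a unit vector $v$ and let $A(\zeta)=\inner v{P^{1/2}U_K'}$. The function
\[
\zeta\mapsto\inf_{\zeta'}\big\{A(\zeta')+4\nu\sqrt{\eta K}\,\norm{\zeta-\zeta'}\big\}
\]
is $4\nu\sqrt{\eta K}$-Lipschitz and lies within $4\sqrt{\eta K}$ of $A$. By the Gaussian Poincar\'e inequality, a $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$. So $\Var A\lesssim\eta\ell K$.

\emph{Conclusion.} With \eqref{eq:couple} and \eqref{eq:tails}, this gives $\Var\inner v{P^{1/2}S^\sigma}\lesssim\eta\ell K$ for every unit $v$. The vectors $S^+$ and $S^-$ have the same law, so $\ee D=0$ and $\ee DD^\top\preceq O(\eta\ell K)P^{-1}$. Finally, $\tr(\Sigma P^{-1})=d/\beta+\tr\Sigma/\eta\le3/\eta$.
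\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
For random vectors $u$ and $v$, Cauchy--Schwarz applied to each row gives $\norm{\ee uv^\top}_F^2\le\ee\norm u^2\,\norm{\ee vv^\top}_{\mathrm{op}}$. So if the pairs $(u^m,v^m)$ are independent across machines,
\begin{equation}\label{eq:average}
\ee\norm{\avg uv^\top}_F^2\le\avg\Big[\ee\norm u^2\,\norm{\ee vv^\top}_{\mathrm{op}}+\frac1M\ee\big(\norm u^2\norm v^2\big)\Big].
\end{equation}
In particular, if $u$ is a scalar in $[-1,1]$ and $\ee vv^\top\preceq O(K)I$, the right side is $O(K(1+d/M))$.

\emph{The gradient.} We have
\[
\nabla q(\mu)=\avg(S+\kappa D)+\avg(\hat S-S)+\avg\kappa(\hat D-D)+J\avg\frac{\iota\hat h(\mu)}\Lambda\,\Lambda p.
\]
The scalar case of \eqref{eq:average} applies to each of the last three averages, by \eqref{eq:tails} and the identity $\Lambda^2\beta^2\ell K=K$. Since $P\preceq\eta I$ and $J\le1$, the sum of the last three terms has expected squared $P$-norm $O(\eta K(1+d/M))$. Since $|\kappa|\le1/2$, the first term has squared $P$-norm at most $\avg[2\norm S_P^2+\frac12\norm D_P^2]$. The first claim follows from $\frac12\norm{a+b}_P^2\le\norm a_P^2+\norm b_P^2$.

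\emph{The matrix $Y$.} Apply \eqref{eq:average} with $u=\iota\Sigma^{1/2}\hat D$ and $v=\Sigma^{1/2}p$, noting that $\norm Y_F\le\beta\norm{\avg uv^\top}_F$. Lemma~\ref{lem:direction}, \eqref{eq:tails} and $\tr\Sigma\le2$ give $\ee\norm u^2\lesssim\ell K$. Since $P\Sigma^{-1}P\preceq\beta\eta I$, we have $\norm{\ee vv^\top}_{\mathrm{op}}\lesssim\beta\eta\ell K$ by \eqref{eq:tails}, and $\norm v^2\lesssim\beta\eta d\ell^3K$ on $\mathcal G$ by \eqref{eq:good}. Therefore
\[
\frac{\ee\norm Y_F^2}\beta\lesssim\beta^2\eta K^2\Big(\ell^2+\frac{d\ell^4}M\Big)+\frac1T\le\eta K\Big(1+\frac dM\Big)+\frac1T,
\]
where the last step uses $\beta^2\ell^4K=1$.
\end{proof}

\end{document}
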